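# ON THE LIMITS OF THE AUXILIARY PRINCIPLE WITH AN ADAPTED AUXILIARY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the constant-step auxiliary problem principle when the differentiable, strongly convex auxiliary function may be adapted to all the data except a linear term. We construct a strongly monotone planar operator, with a modulus of continuity arbitrarily close to Lipschitz, such that for every auxiliary function and a generic linear term no step size makes the method locally convergent. The same happens for a Lipschitz operator arbitrarily close to being strongly monotone. For strong monotonicity modulus $a$ and Lipschitz constant $L$, we exhibit a generalized variational inequality in $\mathbb R^4$ on which no auxiliary function achieves, for all linear terms, a local convergence factor below the Euclidean one, $(1-a^2/L^2)^{1/2}$.

## 1 Introduction

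Let $K$ be a closed convex set and let $f:K\times K\to\mathbb R$ vanish on the diagonal. For the equilibrium problem

$$\text{find } y^*\in K \ \text{ s.t. } f(x,y^*)\ge 0,\quad \forall x\in K, \tag{EP}$$

Mastroeni [15], extending the work of Cohen [9, 10], studied the iteration

$$y^{k+1}=\operatorname*{argmin}_{x\in K}\,[\epsilon f(x,y^k)-\langle G'(y^k),x\rangle+G(x)]. \tag{1}$$

Here $\epsilon>0$, and the auxiliary function $G$ is differentiable and strongly convex with modulus $b$. Apart from convexity and continuity assumptions, Theorem 3.1 of [15] requires, for all $x,y,z\in K$,

$$f(x,y)+f(y,x)\le -a\|x-y\|^2, \tag{2}$$

$$f(x,y)+f(y,z)\ge f(x,z)-\alpha\|x-y\|^2-\beta\|y-z\|^2. \tag{3}$$

It gives convergence when $\beta<a$ and $\epsilon\le b/(2\alpha)$.

The main instance is $f(x,y)=\langle F(y)-q,x-y\rangle+\phi(x)-\phi(y)$ with $\phi$ convex, that is, the generalized variational inequality

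$$\text{find } y^*\in K \ \text{ s.t. } \langle F(y^*)-q,x-y^*\rangle\ge\phi(y^*)-\phi(x),\quad\forall x\in K. \tag{GVI}$$

Then (2) is the strong monotonicity of $F$, and (3) holds if $F$ is Lipschitz continuous, say with constant $L$. In a Euclidean space it is classical that $G=\frac12\|\cdot\|^2$ and $\epsilon=a/L^2$ make (1) a contraction with factor

$$\rho_0:=\sqrt{1-a^2/L^2}.$$

For linear convergence in the case of EP, and for other developments, see [5, 17, 18].

The theorem of [15] uses nothing about $G$ except its modulus, whereas the attraction of the principle is that $G$ can be adapted to the problem. If $F$ is the gradient of a strongly convex function, then this function, with $\epsilon=1$, solves GVI in one step, however irregular or ill conditioned $F$ may be. Conditions that tie $G$ to $F$ have replaced Lipschitz continuity in optimization [4] and in monotone inclusions [7]. One may therefore hope that a well chosen $G$ always allows (2) or (3) to be weakened, or $\rho_0$ to be improved.

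The negative results known to us do not decide this question.

* For the Euclidean $G$, the factor $\rho_0$ is sharp (see e.g. [22]), and a constant step may fail without Lipschitz continuity [14].
* In [2] the rate is determined by the local geometry of a given $G$.
* The counterexample of [6] and the lower bound of [11] construct an unfavourable $G$ together with the problem.
* Failure for arbitrary regularizers is known in bilinear zero-sum games [3, 23], but the operator there is skew-symmetric and not even strictly monotone.

Our aim is to give examples in which the problem is fixed first and $G$ is chosen afterwards. The pair $(G,\epsilon)$ may depend in any way on $F$, $\phi$ and $K$, but not on the linear term $q$. The pairs provided by [10, 15] have this property, since $q$ cancels in (2) and (3). The restriction prevents the solution from being written into $G$ (Remark 2.1).

In Section 2 we give a criterion for nonconvergence. In Section 3 we use it to show, already in the plane, that neither the Lipschitz modulus of continuity nor the quadratic modulus of monotonicity can be replaced by one of weaker order, whatever $G$ is chosen (Theorems 3.1 and 3.2). In Section 4 we construct a GVI in $\mathbb R^4$, with $F$ linear and $\phi$ locally polyhedral, for which the best local factor over all $(G,\epsilon)$ is exactly $\rho_0$ (Theorem 4.1). We extend this bound to smooth, strongly convex auxiliary bifunctions, and we obtain a bound of the same order for an affine variational inequality on a triangle.

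We now fix the notation. All spaces are Euclidean, $|S|$ is the Lebesgue measure of $S$, and $J$ is the rotation of $\mathbb R^2$ by $\pi/2$. A set is *residual* if it contains a countable intersection of dense open sets; "generic" refers to such a set. An *auxiliary function* is a strongly convex function of class $C^1$ on $K$. When $K=\mathbb R^n$, every differentiable convex function is $C^1$ [20].

We shall use the following known facts.

**(F1)** (Mignot, Alexandrov; see [1].) A monotone map on an open subset of $\mathbb R^n$ is differentiable a.e. A finite convex function $g$ has a second order Taylor expansion a.e. Its symmetric matrix $g''$ is a.e. the derivative of $g'$ when $g$ is differentiable. The distribution $\Delta g$ is a nonnegative Radon measure, and $\operatorname{tr}g''\,dx\le\Delta g$.

**(F2)** ([21], Lemma 7.25 and Theorem 7.26.) Let $u:U\to\mathbb R^n$ be continuous on an open set $U\subseteq\mathbb R^n$. If $\limsup_{y\to z}\|u(y)-u(z)\|/\|y-z\|<\infty$ at every point $z$ of a null set, then the image of that set is null. If $u$ is injective, is differentiable a.e., and maps null sets to null sets, then $|u(S)|=\int_S|\det u'|$ for every Borel set $S$.

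**(F3)** ([13], Chapter 1.) For a finite convex function $g$, the formula $\mathcal M g(S)=|\partial g(S)|$ defines a Radon measure, the Monge–Ampère measure. If convex functions $g_m$ converge locally uniformly to $g$, then $\mathcal M g_m\to\mathcal M g$ against continuous functions with compact support.

**(F4)** (Sierpiński; [12], Theorem 6.1.27.) If a compact interval is the union of countably many disjoint closed sets, then at most one of them is nonempty.

## 2 Repelling solutions

Applied to GVI, iteration (1) takes the following form. We omit the stopping test.

**Algorithm 2.1.**

(i) Choose $y^0\in K$ and set $k=0$;

(ii) let $y^{k+1}$ minimize $\epsilon\langle F(y^k)-q,x\rangle+\epsilon\phi(x)+G(x)-\langle G'(y^k),x\rangle$ over $K$;

(iii) increase $k$ by one and return to (ii).

In this section and the next, $K=\mathbb R^2$, $\phi=0$, and $F$ is continuous, strictly monotone and coercive. Such an $F$ is a homeomorphism of $\mathbb R^2$. We may therefore write $q=F(z)$, where $z$ is the solution, and residual sets of $z$ correspond to residual sets of $q$. The algorithm is $y^{k+1}=T_{\epsilon,z}(y^k)$, where

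$$G'(T_{\epsilon,z}(y))=G'(y)-\epsilon\,(F(y)-F(z)). \tag{4}$$

Since $G'$ is a homeomorphism with a Lipschitz inverse, $T_{\epsilon,z}(y)$ is jointly continuous in $(\epsilon,z,y)$. By (4), the only possible limit of $\{y^k\}$ is $z$.

**Remark 2.1** If $G$ may depend on the solution, any prescribed accuracy can be reached in one step. Let $z=0$ and $F(0)=0$, and let $F$ be strongly monotone with modulus $a$ and bounded by $B$ on the unit ball. Take $G'(x)=\frac a2x+Rx/\max\{\|x\|,\delta\}$. For $\delta\le\|y^0\|\le1$ and $R$ large,

$$\|G'(y^0)-F(y^0)\|^2\le\big(R-\tfrac a2\|y^0\|\big)^2+B^2\le R^2 .$$

Hence $\|y^1\|<\delta$ when $\epsilon=1$.

**Definition 2.1** Let $\delta>0$. A point $z$ is *$\delta$-critical* for $(F,G)$ if $F$ and $G'$ are differentiable at $z$, with derivatives $M$ and $Q=Q^T$, and

$$2\langle Mv,v\rangle<\delta\,\langle Q^{-1}Mv,Mv\rangle,\quad\forall v\ne0 .$$

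The operator $F$ is *unstabilizable* if, for every auxiliary function $G$ and every $\delta>0$, each nonempty open set contains a set of positive measure of $\delta$-critical points.

**Lemma 2.1** *Suppose that the derivatives $M$ and $Q=Q^T$ exist at $z$.*

*i) If $\|M-sJ\|\le B\le s/2$ and $8B\operatorname{tr}Q<\delta s^2$, then $z$ is $\delta$-critical.*

*ii) Let $z$ be $\delta$-critical, let $\delta'\ge\delta$, and put $\|v\|_Q^2=\langle Qv,v\rangle$. Then, for all $y\neq z$ in some neighbourhood of $z$,*

$$\|T_{\epsilon,z}(y)-z\|_Q>\|y-z\|_Q,\quad\forall\epsilon\in[\delta,\delta'].$$

**Proof.** For a unit vector $v$ we have $\langle Mv,v\rangle\le B$ and

$$\langle Q^{-1}Mv,Mv\rangle\ge\frac{\|Mv\|^2}{\operatorname{tr}Q}\ge\frac{s^2}{4\operatorname{tr}Q}.$$

This gives i).

By (4) and strong convexity, $\|T_{\epsilon,z}(y)-z\|=O(\|y-z\|)$. Expanding (4), we obtain

$$T_{\epsilon,z}(y)-z=(I-\epsilon Q^{-1}M)(y-z)+o(\|y-z\|),$$

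uniformly for $\epsilon\in[\delta,\delta']$. Moreover,

$$\|(I-\epsilon Q^{-1}M)v\|_Q^2-\|v\|_Q^2=\epsilon\big(\epsilon\langle Q^{-1}Mv,Mv\rangle-2\langle Mv,v\rangle\big).$$

The right-hand side has a positive minimum over $\|v\|=1$ and $\epsilon\in[\delta,\delta']$, and ii) follows. □

The map $T_{\epsilon,z}$ need not be injective, so a sequence may land exactly on a repelling solution. The next proposition shows that this cannot rescue the algorithm.

**Proposition 2.1** *Let $F$ be unstabilizable and let $G$ be an auxiliary function with modulus $b$.*

*i) For every $\epsilon>0$, each nonempty open set contains a set of positive measure of solutions $z$ for which $\{y^k\}$ converges only if $y^k=z$ for some $k$.*

*ii) There is a residual set $Z_G\subseteq\mathbb R^2$ such that, for every $z\in Z_G$ and every $\epsilon>0$, each nondegenerate segment with endpoint $z$ contains uncountably many $y^0$ from which $\{y^k\}$ does not converge.*

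*iii) Suppose also that $\langle F(x)-F(y),x-y\rangle\le\|x-y\|^2$ for all $x,y$. Then, for $z\in Z_G$ and $0<\epsilon<b$, the sequence does not converge from any $y^0\ne z$.*

**Proof.** Statement i) holds at every $\epsilon$-critical point, by Lemma 2.1 ii).

Let $U_n$ be the set of those $z$ which are interior to some closed solid ellipse $D$, of diameter less than $1/n$, such that

$$T_{\epsilon,z}(\partial D)\cap D=\emptyset,\quad\forall\epsilon\in[1/n,n]. \tag{5}$$

By continuity and compactness, $U_n$ is open. By Lemma 2.1 ii) it contains every $(1/n)$-critical point, so it is dense. Put $Z_G=\bigcap_nU_n$.

Let $z\in Z_G$, $\epsilon>0$ and $T=T_{\epsilon,z}$, and let $S=[z,p]$ with $p\ne z$. Taking $n$ large, we find an ellipse $D$ with $z\in\operatorname{int}D$, $p\notin D$ and $T(\partial D)\cap D=\emptyset$. Define the disjoint sets

$$S_0=\{y\in S:\ T^iy\in D\ \ \forall i\ge0\},$$

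$$S_k=\{y\in S:\ T^{k-1}y\notin D,\ \ T^iy\in D\ \ \forall i\ge k\},\quad k\ge1 .$$

If $T^ky\in D$, then $T^{k-1}y\notin\partial D$. The condition $T^{k-1}y\notin D$ in the definition of $S_k$ can therefore be replaced by $T^{k-1}y\notin\operatorname{int}D$. Thus all the $S_k$ are closed.

A sequence starting in $S\setminus\bigcup_kS_k$ is outside $D$ infinitely often, so it does not converge. Suppose that this set were countable. Its singletons and the $S_k$ would then partition $S$ into countably many closed sets, with $z\in S_0$ and $p\notin S_0$. This contradicts (F4) and proves ii).

Under the hypotheses of iii), $G'-\epsilon F$ is continuous and strongly monotone, so $T$ is a homeomorphism. Choose $D$ as above with $p=y^0$. The set $T^{-1}(D)$ is connected, contains $z$ and misses $\partial D$. Hence $T^{-1}(D)\subseteq D$, and the sequence starting from $y^0$ never enters $D$. □

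## 3 Operators that no auxiliary function can stabilize

By Lemma 2.1, $G$ must have a large Hessian wherever the rotation of $F$ dominates its symmetric part. We shall demand more curvature than a convex function can supply. The first lemma measures what it costs a monotone operator to rotate strongly in a small disc. The second measures what it costs a convex function to be strongly curved there.

**Lemma 3.1** *Let $s\ge1$, $0<\eta\le1/2$ and $r=\eta/(24s)$. There is a Lipschitz map $V:\mathbb R^2\to\mathbb R^2$ such that*

*i) $V(x)=sJx$ for $\|x\|\le r$, $V(x)=0$ for $\|x\|\ge1/2$, and $\|V\|\le\eta$;*

*ii) for a.e. $x$, $\langle V'(x)v,v\rangle\ge-\eta\|v\|^2$ for all $v$;*

*iii) $\|V'\|\le4s$ a.e., and $\int\|V'\|\,dx\le\pi\eta$.*

**Proof.** Define continuous functions $h,\psi$ on $[0,\infty)$ as follows.

* $h=0$ on $[0,r]$, $h(t)=2s(t-r)$ on $[r,4r]$, $h$ is affine on $[4r,1/2]$, and $h=0$ on $[1/2,\infty)$.
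* $\psi=s$ on $[0,2r]$, $\psi$ is affine on $[2r,4r]$, and $\psi=0$ on $[4r,\infty)$.

Then $0\le h\le h(4r)=\eta/4$, and $-\eta\le h'\le0$ on $(4r,1/2)$. With $t=\|x\|$ and $e=x/t$, put

$$V(x)=h(t)\,e+t\psi(t)\,Je .$$

Statement i) follows from $t\psi\le4rs=\eta/6$. In the basis $(e,Je)$,

$$V'(x)=\begin{pmatrix}h'&-\psi\\ \psi+t\psi'&h/t\end{pmatrix}.$$

The off-diagonal entry of the symmetric part is $t\psi'/2$. For $2r<t<4r$ we have $|t\psi'/2|\le s$, $h'=2s$ and $h/t\ge s$, so the symmetric part is positive semidefinite. Elsewhere it is diagonal, with entries at least $-\eta$. This proves ii).

For $t<4r$, the diagonal and antidiagonal parts of the matrix each have norm at most $2s$. Hence $\|V'\|\le4s\le\eta/t$. For $4r<t<1/2$ we have $\|V'\|\le\eta/(2t)\le3s$. Integrating $\eta/t$ over the disc of radius $1/2$ gives iii). □

**Lemma 3.2** *Let $G$ be convex and $C^1$ on $\mathbb R^2$, and let $\mu=\Delta G$. For every $p$, the function $t\mapsto\mu(B(p,t))/t$ is nondecreasing, where $B(p,t)$ is the open disc of centre $p$ and radius $t$.*

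**Proof.** Put $e_\theta=(\cos\theta,\sin\theta)$. Mollification and the divergence theorem give

$$\mu(B(p,t))=t\int_0^{2\pi}\langle G'(p+te_\theta),e_\theta\rangle\,d\theta$$

whenever $\mu(\partial B(p,t))=0$. The left side is monotone in $t$ and the right side is continuous, so the identity holds for all $t>0$. By convexity, the integrand is nondecreasing in $t$. □

We now superpose copies of $V$, in the usual manner of a condensation of singularities.

**Theorem 3.1** *Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\omega(t)/t\to\infty$ as $t\to0$. There is a continuous unstabilizable operator $F:\mathbb R^2\to\mathbb R^2$ such that, for all $x\ne y$,*

$$\langle F(x)-F(y),x-y\rangle\ge\|x-y\|^2,\qquad\|F(x)-F(y)\|\le2\|x-y\|+\omega(\|x-y\|).$$

*In particular, for every auxiliary function $G$ there is a residual set of $q$ for which, whatever $\epsilon>0$ may be, Algorithm 2.1 fails to converge from some starting points arbitrarily close to the solution.*

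**Proof.** *Construction.* For $j\ge1$ put $\eta_j=2^{-j}$ and $s_j=4^{j^2}$, and let $r_j$ and $V_j$ be given by Lemma 3.1. Choose $t_j>0$ such that $4s_jt\le2^{-j}\omega(t)$ on $(0,t_j]$. Then choose inductively powers of two $N_j\geq 1$ with

$$1/N_j\le2^{-j}\omega(t_j),\qquad 1/N_{j+1}\le r_j/N_j .$$

The squares of the standard grid of mesh $1/N_j$ are the *cells of level $j$*. On such a cell, with centre $p$, set

$$W_j(x)=N_j^{-1}V_j(N_j(x-p)).$$

The disc $B(p,r_j/N_j)$ is the *core* of the cell, and $W_j'=s_jJ$ on it. Define

$$F(x)=2x+\sum_{j\ge1}W_j(x).$$

The series converges uniformly. Each $W_j$ is Lipschitz, and $W_j+\eta_jI$ is monotone by Lemma 3.1 ii). Since $\sum\eta_j=1$, $F$ is strongly monotone with modulus $1$. For $t=\|x-y\|$ we have

$$\|W_j(x)-W_j(y)\|\le\min\{4s_jt,\,1/N_j\}\le2^{-j}\omega(t),$$

which gives the second inequality of the statement.

The mean of $\|W_j'\|$ on each cell of level $j$ is at most $\pi\eta_j$. The series therefore converges in $W^{1,1}_{\rm loc}$. By (F1), $F$ is differentiable a.e., and its derivative agrees a.e. with the weak derivative $2I+\sum_jW_j'$.

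*The derivative of $F$ on a core.* Let $D$ be a core of level $j$, with radius $R=r_j/N_j$, and let $i>j$. The cells of level $i$ have side at most $R$, so those meeting $D$ have total area at most $16R^2$. Hence the mean of $\|W_i'\|$ on $D$ is at most $16\eta_i$, and the mean of $\sum_{i>j}\|W_i'\|$ is at most $8$. By Markov's inequality, outside a subset of $D$ of measure at most $|D|/3$,

$$\|F'-s_jJ\|\le B_j:=26+4\sum_{i<j}s_i. \tag{6}$$

The choice of $s_j$ ensures that $2^jB_j/s_j\to0$.

*The Hessian of $G$ on a suitable core.* Fix $G$, $\delta>0$ and a dyadic square $\Omega$. Put $\mu=\Delta G$ and $c=\mu(\Omega)/|\Omega|$. For large $j$, the cells of level $j$ tile $\Omega$, and the interior of one of them has $\mu$-measure at most $c/N_j^2$. Let $D$ be the core of this cell.

Comparing $D$ with the disc inscribed in the cell, Lemma 3.2 gives

$$\mu(D)\le\frac{2r_jc}{N_j^2}\le\frac{c}{r_j}\,|D| .$$

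By (F1) and Markov's inequality, outside a subset of $D$ of measure at most $|D|/3$,

$$\operatorname{tr}G''\le3c/r_j=72\,c\,2^js_j. \tag{7}$$

*Conclusion.* Both (6) and (7) hold on a subset of $D$ of measure at least $|D|/3$. On this subset,

$$\frac{8B_j\operatorname{tr}G''}{s_j^2}\le576\,c\,\frac{2^jB_j}{s_j}.$$

For large $j$ the right side is less than $\delta$, and $B_j\le s_j/2$. By Lemma 2.1 i), these points are $\delta$-critical. Thus $F$ is unstabilizable, and the last assertion follows from Proposition 2.1 ii). □

**Remark 3.1** For this operator, $f(x,y)=\langle F(y)-q,x-y\rangle$ is continuous, is affine in $x$, and satisfies (2) with $a=1$. Young's inequality gives

$$f(x,y)+f(y,z)\ge f(x,z)-3\|x-y\|^2-\tfrac12\|y-z\|^2-\omega(\|y-z\|)^2,$$

where $\omega(0)=0$. All the hypotheses of Theorem 3.1 of [15] therefore hold, including $\beta<a$, except for the last term. This term may be as small as $t^2\log\log(1/t)$ for small $t=\|y-z\|$.

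Condition (2) is equally rigid. In this case, for small steps, the failure occurs from every starting point other than the solution.

**Theorem 3.2** *Let $\sigma:(0,\infty)\to(0,1/4]$ be nondecreasing, with $\sigma(t)\to0$ as $t\to0$. There is an unstabilizable operator $F:\mathbb R^2\to\mathbb R^2$, Lipschitz with constant $2$, such that for all $x\ne y$*

$$\sigma(\|x-y\|)\,\|x-y\|^2\le\langle F(x)-F(y),x-y\rangle\le\|x-y\|^2 .$$

*In particular, for every auxiliary function $G$ with modulus $b$, there is a residual set of $q$ with the following properties. Algorithm 2.1 is not locally convergent for any $\epsilon>0$. If $\epsilon<b$, it converges only when it is started at the solution.*

**Proof.** Put $c_j=8^{-j}$ and $d_j=2^{-j-2}$. Choose powers of two $1\le N_1<N_2<\cdots$ with $\sigma(2/N_j)\le c_j/4$. For $j\ge1$, let $E_j$ be the set of $t\in\mathbb R$ such that the fractional part of $N_jt$ is less than $d_j$. Define

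$$w(t)=\inf\big(\{1\}\cup\{c_j:\ t\in E_j\}\big),\qquad h(t)=\int_0^tw,\qquad F(x)=Jx+(h(x_1),h(x_2)).$$

Since $0\le w\le1$, the Lipschitz bound and the upper inequality hold.

Let $I$ be an interval of length $t>0$, and let $j\ge0$ be the number of indices $i$ with $1/N_i>t$. For $i>j$ we have $|I\cap E_i|\le2d_it$, so these sets together cover at most half of $I$. On the rest of $I$ we have $w\ge c_j$. Hence $\int_Iw\ge c_jt/2$. Taking $t=\max_i|x_i-y_i|$, we obtain

$$\langle F(x)-F(y),x-y\rangle\ge c_jt^2/2\ge c_j\|x-y\|^2/4 .$$

If $j=0$, then $c_j/4=1/4\ge\sigma$; this case also shows that $F$ is coercive. If $j\ge1$, then $\|x-y\|<2/N_j$, so $c_j/4\ge\sigma(\|x-y\|)$. The lower inequality follows.

Fix $G$, $\delta>0$ and a dyadic square $\Omega$, and put $c=\Delta G(\Omega)/|\Omega|$. For large $j$, the set $S=\Omega\cap(E_j\times E_j)$ has measure $d_j^2|\Omega|$, and $\|F'-J\|\le c_j$ a.e. on $S$. By (F1), $\operatorname{tr}G''\le2c/d_j^2$ on at least half of $S$. Since $c_j/d_j^2\to0$, Lemma 2.1 i) with $s=1$ shows that almost all these points are $\delta$-critical when $j$ is large.

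Thus $F$ is unstabilizable, and Proposition 2.1 ii) and iii) apply. □

## 4 The best convergence factor for variational inequalities

We return to strongly monotone Lipschitz operators. We only ask for local linear convergence, with constants that may depend on $q$.

**Definition 4.1** Let $0<\rho<1$, and let $F,\phi,K,G,\epsilon$ be given. The algorithm *has factor $\rho$* if, for every $q$, there are $C,\delta>0$ such that

$$\|y^k-y^*\|\le C\rho^k\|y^0-y^*\|,\quad\forall k\ge0,$$

whenever $y^0\in K$ and $\|y^0-y^*\|<\delta$.

Rotation alone gives no lower bound once $G$ can be adapted. This is shown by the following elementary observation, which is in the spirit of the block preconditioners of [16].

**Proposition 4.1** *Let $K=\mathbb R^n$, $\phi=0$, and let $F(y)=My$ be strongly monotone. There is a quadratic auxiliary function such that, with $\epsilon=1$, we have $y^2=y^*$ for all $q$ and $y^0$.*

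**Proof.** For $G(x)=\frac12\langle Qx,x\rangle$, each step multiplies the error by $I-Q^{-1}M$. A simultaneous congruence of $Q$ and $M$ changes this matrix by a similarity. We may therefore assume that $M$ is block diagonal, with blocks $(1)$ and $I+sJ$.

On a block $(1)$ take $Q=1$. On a block $I+sJ$ take $Q^{-1}=\operatorname{diag}(1+\tau,1-\tau)$, where $\tau=s/\sqrt{1+s^2}$. Then $Q^{-1}M$ has trace $2$ and determinant $1$ on this block, so $(I-Q^{-1}M)^2=0$. □

From now on we fix $0<a<L$ and $0<\rho<1$, and put

$$s=\sqrt{L^2-a^2},\qquad\Gamma=\frac a{1-\rho},\qquad M_1=a\ \text{ on }\mathbb R,\qquad M_2=aI+sJ\ \text{ on }\mathbb R^2.$$

Replacing $G$ by $G/\epsilon$, we assume in the proofs that $\epsilon=1$.

Let $Q$ be a symmetric positive definite matrix of order $d\in\{1,2\}$, and suppose that $I-Q^{-1}M_d$ has spectral radius at most $\rho$. Then

$$Q\le\Gamma\quad(d=1),\qquad\qquad(1-\rho^2)\det Q+L^2\le a\operatorname{tr}Q\quad(d=2). \tag{8}$$

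Indeed, $1-a/Q\le\rho$ in the first case. In the second case,

$$\det Q-a\operatorname{tr}Q+L^2=\det(Q-M_2)\le\rho^2\det Q .$$

Jacobian determinants were used in [8] to prove the instability of such iterations in games. What matters here is that (8) has a weak form which survives uniform limits, even though no second order regularity is assumed of $G$.

**Lemma 4.1** *Let $d\in\{1,2\}$, and let $g$ be strongly convex and $C^1$ on an open convex set $U\subseteq\mathbb R^d$. Let $N$ be a countable union of points if $d=1$, and of lines if $d=2$. Suppose that for each $z\in U\setminus N$ there is $C$ such that, for every $y^0$ near $z$, the recursion*

$$g'(y^{k+1})=g'(y^k)-M_d(y^k-z) \tag{9}$$

*defines a sequence in $U$ with $\|y^k-z\|\le C\rho^k\|y^0-z\|$.*

*If $d=1$, then $g'$ is Lipschitz with constant $\Gamma$. If $d=2$, then, as measures on $U$,*

$$(1-\rho^2)\,\mathcal M g+L^2\,dx\le a\,\Delta g. \tag{10}$$

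**Proof.** Summing (9) over $k$, we find

$$\|g'(y^0)-g'(z)\|\le\frac{LC}{1-\rho}\,\|y^0-z\|$$

for $y^0$ near $z$. By (F2), $g'$ maps null subsets of $U\setminus N$ to null sets.

The set $g'(U\cap N)$ is also null. This is clear if $d=1$. If $d=2$, consider a line with direction $e$. The function $\langle g',e\rangle$ is strictly increasing along it, so its image under $g'$ meets each line orthogonal to $e$ at most once. This image is $\sigma$-compact, and hence null by Fubini's theorem.

Since $g'$ is injective, (F1) and (F2) now give

$$|g'(S)|=\int_S\det g''\,dx\quad\text{for every Borel set }S\subseteq U. \tag{11}$$

At almost every $z$, $g'$ has a symmetric positive definite derivative $Q$. As in Lemma 2.1, the map $y^0\mapsto y^1$ then has derivative $R=I-Q^{-1}M_d$ at $z$. The map $y^0\mapsto y^k$ has derivative $R^k$, so $\|R^k\|\le C\rho^k$ for all $k$. Thus $g''$ satisfies (8) a.e.

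For $d=1$, apply (11) to intervals. For $d=2$, combine (8), (11) and $\operatorname{tr}g''\,dx\le\Delta g$. □

Next we use $\phi$ to confine the algorithm to prescribed lines and planes. Let $K=\mathbb R^4=\mathbb C^2$, and let

$$F(y)=My:=(a+is)\,y .$$

This operator is strongly monotone with modulus $a$ and Lipschitz with constant $L$.

We call $\phi$ *elementary* if $\phi=\sum_i\max\{\ell_i,0\}$, where the $\ell_i$ are at most countably many nonconstant real affine functions, all but finitely many of which are negative on any given bounded set. Such a function is finite, convex and locally polyhedral. A *flat of $\phi$* is a nonempty intersection $A$ of some of the hyperplanes $\{\ell_i=0\}$. A point $z\in A$ is *regular* if each $\ell_i$ that vanishes at $z$ vanishes on all of $A$. The other points form a countable union of hyperplanes of $A$.

For later use, we state the next lemma for the general auxiliary problem of [15, Proposition 2.1]:

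$$y^{k+1}=\operatorname*{argmin}_x\,\big[\epsilon\langle My^k-q,x\rangle+\epsilon\phi(x)+H(x,y^k)\big]. \tag{12}$$

We assume:

**(H)** $H(y,y)=0$, $H'_x(y,y)=0$, $H'_x$ is jointly continuous, and $H(\cdot,y)$ is strongly convex with a modulus $b>0$ independent of $y$.

Algorithm 2.1 is the case $H(x,y)=G(x)-G(y)-\langle G'(y),x-y\rangle$.

**Lemma 4.2** *Assume (H) and $\epsilon=1$. Let $A$ be a flat of an elementary $\phi$, with direction space $E$, and let $z\in A$ be regular. There is $q$ such that $z$ solves GVI and, for every $y\in A$ near $z$, the successor $w$ of $y$ in (12) satisfies*

$$w\in A,\qquad H'_x(w,y)+M(y-z)\in E^\perp. \tag{13}$$

**Proof.** Put

$$q=Mz+\sum_{\ell_i(z)>0}\nabla\ell_i+\frac12\sum_{\ell_i(z)=0}\nabla\ell_i,\qquad P=\sum_{\ell_i(z)=0}\big[-\tfrac12,\tfrac12\big]\nabla\ell_i .$$

The gradients defining $P$ span $E^\perp$, so $P$ is a neighbourhood of $0$ in $E^\perp$. For $w\in A$ near $z$, each $\ell_i(w)$ has the same sign as $\ell_i(z)$. Therefore $\partial\phi(w)=q-Mz+P$. In particular, $z$ solves GVI.

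For $y\in A$, let $w$ minimize $H(x,y)+\langle M(y-z),x\rangle$ over $x\in A$. Then $\xi:=H'_x(w,y)+M(y-z)$ belongs to $E^\perp$, and

$$b\|w-y\|^2\le\langle H'_x(w,y),w-y\rangle=-\langle M(y-z),w-y\rangle .$$

Hence $\|w-y\|\le(L/b)\|y-z\|$, so that $w\to z$ and $\xi\to0$ as $y\to z$. For $y$ near $z$ it follows that

$$0\in\xi+P=H'_x(w,y)+My-q+\partial\phi(w).$$

This is the optimality condition of (12). □

Suppose that Algorithm 2.1 has factor $\rho$. A sequence starting in $A$ close enough to a regular point stays close to that point, and hence stays in $A$. If $A$ is a real line or a complex line, projecting (13) on $E$ gives (9) for $g=G|_A$, with $d=1$ or $d=2$ respectively. By Lemma 4.1, therefore:

**(∗)** *If a flat $A$ of $\phi$ is a real line, then $G|_A$ has a $\Gamma$-Lipschitz derivative. If it is a complex line, then $G|_A$ satisfies (10).*

Call a complex line *rational* if it has the form $p+\mathbb Cv$ with $p,v\in\mathbb Q^4$ and $v\ne0$.

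**Lemma 4.3** *Let $G_m$, $m\ge1$, be differentiable convex functions on $\mathbb R^4$. Suppose that*

*i) for all large $m$, the restriction of $G_m$ to each of the four coordinate axes has a $\Gamma$-Lipschitz derivative;*

*ii) for each rational complex line $A$, the function $G_m|_A$ satisfies (10) for all large $m$.*

*Then $\rho\ge\rho_0$.*

**Proof.** Let $\mathcal C$ be the class of finite convex functions on $\mathbb R^2=\mathbb C$ that satisfy (10). It is invariant under isometries, under the addition of affine functions, and under the rescalings $g\mapsto t^{-2}g(t\,\cdot)$, $t>0$. By (F3) and the continuity of $\Delta$ on distributions, it is closed under locally uniform convergence.

Subtracting affine functions, we may assume that $G_m(0)=0$ and $G_m'(0)=0$. By i) and convexity, for large $m$,

$$0\le G_m(x)\le\frac14\sum_{i=1}^4G_m(4x_ie_i)\le2\Gamma\|x\|^2 .$$

A subsequence therefore converges locally uniformly to a finite convex function $\bar G$ ([20], Theorem 10.9). By ii), the restriction of $\bar G$ to each rational complex line belongs to $\mathcal C$. By density and the continuity of $\bar G$, the function $\zeta\mapsto\bar G(p+\zeta v)$ belongs to $\mathcal C$ for every $p$ and every unit vector $v$.

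Choose a point $p$ at which $\bar G$ has a second order expansion, with matrix $Q$. As $t\downarrow0$,

$$t^{-2}\big[\bar G(p+t\zeta v)-\bar G(p)-t\langle\bar G'(p),\zeta v\rangle\big]\longrightarrow\tfrac12\langle Q(\zeta v),\zeta v\rangle$$

locally uniformly in $\zeta$. Thus the limit belongs to $\mathcal C$ for every unit vector $v$.

Every real quadratic form on $\mathbb C^2$ can be written as

$$\langle Qx,x\rangle=u(x)+\operatorname{Re}\chi(x),$$

where $u$ is a Hermitian form and $\chi$ is a complex homogeneous polynomial of degree two. Since $\chi$ has two complex variables, it vanishes at some unit vector $v$. For this $v$, the limit above is $\frac c2|\zeta|^2$ with $c=u(v)$, and (10) reads

$$(1-\rho^2)c^2+L^2\le2ac .$$

Hence $c>0$, and

$$1-\rho^2\le\frac{2a}c-\frac{L^2}{c^2}=\frac{a^2}{L^2}-\Big(\frac Lc-\frac aL\Big)^2\le\frac{a^2}{L^2}.\qquad\square$$

**Theorem 4.1** *Let $K=\mathbb R^4$ and $F(y)=(a+is)y$.*

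*i) There is an elementary function $\phi$, independent of $a$ and $L$, such that Algorithm 2.1 has no factor $\rho<\rho_0$, for any auxiliary function $G$ and any $\epsilon>0$.*

*ii) For each $\rho<\rho_0$ there is a polyhedral convex function $\phi$ such that no pair $(G,\epsilon)$ gives the factor $\rho$.*

**Proof.** Let $\ell_1,\ell_2,\dots$ enumerate the nonconstant affine functions with rational coefficients, and put

$$\phi_m=\sum_{j\le m}\max\{\ell_j,0\}.$$

Each coordinate axis and each rational complex line is a flat of $\phi_m$ for all large $m$. Suppose that, for every $m$, some $G_m$ gives the factor $\rho$ for $\phi_m$. By (∗), Lemma 4.3 applies and yields $\rho\ge\rho_0$. This proves ii).

For i), choose $p_m$ so that none of the functions $\ell_j(\cdot-p_m)$, $j\le m$, vanishes on the ball $\|x\|\le m$. A large multiple of a vector orthogonal to none of $\nabla\ell_1,\dots,\nabla\ell_m$ will do. Let $\ell_{m,j}=\pm\ell_j(\cdot-p_m)$, with the sign that makes it negative on this ball. Then

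$$\phi=\sum_{m\ge1}\sum_{j\le m}\max\{\ell_{m,j},0\} \tag{14}$$

is elementary, and $p_m+A$ is a flat of $\phi$ whenever $A$ is a flat of $\phi_m$. If $G$ gives the factor $\rho$, then by (∗) Lemma 4.3 applies to $G_m=G(p_m+\cdot)$. Hence $\rho\ge\rho_0$. □

**Corollary 4.1** *For the problem of Theorem 4.1 i), the least factor over all auxiliary functions and all constant steps is $\rho_0$. It is attained by $G=\frac12\|\cdot\|^2$ and $\epsilon=a/L^2$.*

The same problem resists the more general regularizations (12). These include the variable metrics $H(x,y)=\frac12\langle Q(y)(x-y),x-y\rangle$, with $Q$ of class $C^2$ and uniformly positive definite.

**Theorem 4.2** *Let $K$ and $F$ be as in Theorem 4.1, and let $\phi$ be given by (14). If $H$ is of class $C^2$ and satisfies (H), then iteration (12) has no factor $\rho<\rho_0$, for any $\epsilon>0$.*

**Proof.** We may take $\epsilon=1$. Suppose that (12) has factor $\rho$, and put $Q(z)=H''_{xx}(z,z)$. Since $H'_x(y,y)=0$,

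$$H'_x(w,y)=Q(z)(w-y)+o(\|w-y\|)\quad\text{as }w,y\to z.$$

Let $A$ be a flat of $\phi$ which is a real or a complex line, and let $Q_E(z)$ be the restriction of the form $Q(z)$ to its direction space $E$. At a regular point $z$, (13) shows that the iteration map on $A$ has derivative $I-Q_E(z)^{-1}M_d$. As in Lemma 4.1, $Q_E(z)$ satisfies (8). By continuity, it does so at every point of $A$.

Apply this at $p_m$ to the flats $p_m+\mathbb Re_i$ and $p_m+\mathbb Cv$, where $v\in\mathbb Q^4\setminus\{0\}$ and $m$ is large. The Hessian of a quadratic function on a line or plane depends only on its direction. Hence the functions $G_m(x)=\frac12\langle Q(p_m)x,x\rangle$ satisfy the hypotheses of Lemma 4.3, and $\rho\ge\rho_0$. □

Finally, if only the order of magnitude of $1-\rho$ is required, the term $\phi$ is unnecessary and three linear constraints suffice.

**Proposition 4.2** *Let $K\subset\mathbb R^2$ be an equilateral triangle of side $1$, and let $\phi=0$ and $F(y)=M_2y$. If Algorithm 2.1 has factor $\rho$ for some auxiliary function and some $\epsilon>0$, then*

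$$\rho\ge1-12\,a^2/L^2 .$$

**Proof.** Let $z$ lie in the relative interior of an edge with outer unit normal $\nu$, and take $q=M_2z+\nu$. Repeat the proof of Lemma 4.2, minimizing over the edge and replacing $\partial\phi$ by the normal cone of $K$. The set $P$ becomes $[-1,\infty)\nu$, and the iterates near $z$ stay on the edge. By Lemma 4.1, the restriction of $G$ to each edge has a $\Gamma$-Lipschitz derivative.

For interior points $z$, take $q=M_2z$. Lemma 4.1 then gives $\Delta G\ge(L^2/a)\,dx$ in the interior of $K$.

Subtract an affine function so that $G$ vanishes at the vertices $v_1,v_2,v_3$. Then $G\le0$ on $K$, and the edge estimate gives $\langle G'(v_1),v_i-v_1\rangle\ge-\Gamma/2$ for $i=2,3$. At the centroid $p$, convexity yields

$$G(p)\ge\langle G'(v_1),p-v_1\rangle\ge-\Gamma/3 .$$

The barycentric coordinates satisfy $\Delta(\lambda_1\lambda_2\lambda_3)=-4/3$. Thus $G+\frac{3L^2}{4a}\lambda_1\lambda_2\lambda_3$ is subharmonic, and it is nonpositive on $\partial K$. The maximum principle gives $G(p)\le-L^2/(36a)$. Therefore $L^2/a\le12\Gamma$, which is the assertion. □

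## 5 Concluding remarks

An adapted auxiliary function removes all dependence on conditioning for gradient operators and for unconstrained affine problems. In general, if it has to serve all linear terms with a constant step, it cannot compensate for a weaker order in either modulus of the convergence theorem of [10, 15]. Nor can it improve the factor $\rho_0$. Already on a triangle, the asymptotic number of iterations per digit of accuracy remains of order at least $(L/a)^2$, while methods with two projections per iteration achieve the order $L/a$ [19].

Our results do not cover auxiliary functions that depend on $q$ or on the iteration, vanishing steps, or nonsymmetric auxiliary operators. In Theorem 3.1 we do not claim failure from every starting point, or from almost every one.

Two questions remain open: whether the exact value $\rho_0$ is also the worst case for variational inequalities with $\phi=0$, and what factor an adapted $G$ can guarantee for unconstrained nonlinear equations.
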